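# Distributed Consensus with Dithered Quantization: Attainable Consensus Values and Their Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its dither and link failures are fixed, the quantized consensus algorithm of Kar and Moura is a deterministic device that turns $N$ sensor readings into one number. This paper asks which numbers the device can output. We consider i.i.d. links that are connected on average, and gains $a t^{-\tau}$, $1/2<\tau\le1$, that leave every sensor a positive self-weight. Almost every realization yields consensus for all data at once. The set of values attained over a cube of data is finite exactly when $\tau<1$ or $a\bar d_n>1$ for every mean degree $\bar d_n$. When $\tau=1$ and $a\bar d_n\le1$ for every $n$, this set has Hausdorff dimension $\min\{1,N-a\operatorname{tr}\bar L\}$, where $\bar L$ is the mean Laplacian, and it has positive length if $N-a\operatorname{tr}\bar L>1$. When $\tau=1$ and all $a\bar d_n<1$, we find the dimension of the image of any fixed compact set of data. For the remaining networks we give upper and lower bounds. The proofs combine an exact count of message transcripts with a volume estimate and a Gaussian approximation for the difference of two runs.

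**Keywords:** Consensus, dither, quantization, random link failures, stochastic flow, Hausdorff dimension

## I. Introduction

This paper concerns the input–output characteristic of a network that runs dithered quantized consensus. Each link has a staircase characteristic, while the ideal network, which outputs the average, has a linear one. We study the characteristic of the actual network for a fixed realization of its randomness. Such a realization models, for example, a static network whose dither sequence is stored and reused.

**Literature review.** In many quantized consensus schemes the attainable outputs are evident. The algorithm of [2] works with integers, and the constant-gain dithered algorithm of [3] converges to a quantizer level. Gossip variants are compared in [4]. Kar and Moura [1] combine dither with decreasing gains in their QC algorithm. For each fixed data vector, they prove almost sure (a.s.) consensus to a real random variable $\theta$. Its mean-squared error can be made arbitrarily small by slowing the algorithm. They do not study how $\theta$ depends on the data when the randomness is held fixed, and we know of no later work that does.

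*Related probabilistic literature.* The closest results concern networks of reinforced processes, which resemble QC confined to one quantizer bin. Aletti, Crimaldi and Ghiglietti [5], building on [6], ask when one run of such a network ends at $0$ or $1$. For normalized weights and gains $ct^{-\tau}$, this has positive probability exactly when $\tau<1$ or $c>1$. Our finiteness threshold is the analogue of theirs for all runs at once, and its converse part uses their second-moment argument.

We use several other known ideas. The difference of two equally dithered quantizer outputs is a Buffon needle count [7], and shared rounding randomness is exploited in [8]. Our transcript count has the same form as the cell count [10] of the Mondrian process [9]. Our dimension formula parallels the theorem of Blumenthal and Getoor [11] on images of sets under stable processes. The passage from two-point estimates to dimension and absolute continuity is classical [12], [13].

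**Contributions of this paper.** Assume that the links are i.i.d. in time and connected on average, and that the gains $at^{-\tau}$, $1/2<\tau\le 1$, keep all self-weights positive. We first show that a.s. QC converges uniformly on bounded sets of data. This defines a random map $x\mapsto\theta(x)$. For a cube $B$ of data, the following then hold a.s.

1. The set $\theta(B)$ is finite if $\tau<1$, or if $a\bar d_n>1$ for all $n$. Otherwise it is uncountable.
2. If $\tau=1$ and $a\bar d_n\le1$ for all $n$, then $\dim\theta(B)=\min\{1,N-a\operatorname{tr}\bar L\}$.
3. If $\tau=1$ and $N-a\operatorname{tr}\bar L>1$, then $\theta(B)$ has positive Lebesgue measure.
4. If $\tau=1$ and only the reading of sensor $n$ is swept over an interval, the outputs form a set of dimension $\max\{0,1-a\bar d_n\}$.

Thus for $\tau<1$ the network as a whole is a finite-level quantizer, however small its mean-squared error. When $\tau=1$ and the numbers $a\bar d_n$ lie on both sides of $1$, we obtain only bounds on $\dim\theta(B)$ in general.

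The main difficulty is the lower bound on the dimension. Changes of opposite sign at different sensors can cancel, and the noise that separates two runs vanishes as the runs approach each other. The two-point estimate therefore cannot rest on uniformly nondegenerate noise.

**Organization of the paper.** Section II states the problem. Section III constructs the consensus map and decides when its range is finite. Section IV computes dimensions and discusses tradeoffs. Section V concludes. The appendices prove three auxiliary results.

## II. Attainable Consensus Values: Problem Statement

### A. Preliminaries: Notation and the QC Algorithm

There are $N\ge2$ sensors, and time runs over the integers $t\ge t_0\ge1$. Inequalities between vectors are componentwise, $\operatorname{avg}z=N^{-1}\sum_nz_n$, and $u^+=\max\{u,0\}$. A *box* is a product of intervals, and $B=[-b,b]^N$ with $b>0$. We write $|S|$ for Lebesgue measure and $\dim$ for Hausdorff dimension.

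**Random links.** The communication graphs are undirected, simple and i.i.d. in time. Links may be dependent within one time step. Sensor $n$ has neighborhood $\Omega_n(t)$ and degree $d_n(t)$, with mean $\bar d_n$. The Laplacian $L(t)$ has mean $\bar L$, and we assume $\lambda_2(\bar L)>0$. Let $d_{\max}$ be the largest degree that has positive probability.

**Quantizer and dither.** By scaling, we take the quantizer step to be $1$, so that $q(y)=\lfloor y+1/2\rfloor$. The dithers $\nu_{nl}(t)$, one for each ordered pair and time, are i.i.d. uniform on $[-1/2,1/2)$ and independent of the graphs. The QC algorithm is

$$
x_n(t+1)=(1-\alpha(t)d_n(t))\,x_n(t)+\alpha(t)\sum_{l\in\Omega_n(t)}M_{nl}(t),\tag{1}
$$

with messages $M_{nl}(t)=q(x_l(t)+\nu_{nl}(t))$.

**Gains.** Throughout the paper,

$$
\alpha(t)=at^{-\tau},\qquad a>0,\qquad \tfrac12<\tau\le1,\qquad \alpha(t_0)\,d_{\max}<1.\tag{2}
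$$

The last condition holds for any $a$ when $t_0$ is large. It also holds in the numerical study of [1], where $t_0=1$.

Let $\mathcal F_t$ be generated by the graphs and dithers before time $t$, and let $\mathcal G$ be generated by all the graphs. Positive constants $c,C$ may depend on the model and on fixed parameters, but not on $t$. The symbol $C_{\mathcal G}$ denotes an a.s. finite $\mathcal G$-measurable constant.

Let $X_t(x)$ be the state at time $t$ when the state at time $t_0$ is $x$. The same graphs and dithers are used for every $x$. We use one result of [1], its Theorem 3: *if $\sum\alpha(t)=\infty$ and $\sum\alpha(t)^2<\infty$, then from each fixed initial state the iterates (1) converge a.s. to a finite random multiple of $\mathbf 1$.* Our problem is to describe the set of these limits as $x$ varies.

### B. Dithered Quantization: The Difference of Two Runs

Put $h(u)=(1-|u|)^+$. Then $q(y+\nu)$ equals the integer $k$ with probability $h(k-y)$. It has mean $y$, absolute mean $|y|$, and variance $v(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part. The function $v$ is 1-Lipschitz and satisfies $v(y)\le|y|$. Also, $v(y)\ge|y|/2$ when $|y|\le1/2$. Set

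$$U(z)=N^{-2}\sum_l\bar d_l\,v(z_l).$$

Call an adapted process $Z$ a *QC process* if it obeys (1) with messages that, given $\mathcal F_t\vee\mathcal G$, are independent with laws $h(\cdot-Z_l(t))$.

**Lemma 1 (Structure of the flow).**

1. The update (1) preserves order and maps $[-p,p]^N$ into itself for each positive integer $p$.
2. For fixed $x,y$, the difference $X_t(x)-X_t(y)$ is a QC process. Given $\mathcal G$, it has the same law as the process $X_t(x-y)$.
3. For a QC process, $\|Z(t)\|_1$ is a supermartingale. The average $m(t)=\operatorname{avg}Z(t)$ is a martingale, also conditionally on $\mathcal G$. Its increment is at most $N\alpha(t)$ in absolute value and has variance $\alpha(t)^2U(Z(t))$ given $\mathcal F_t$.

*Proof.* By (2), the update is a convex combination. The map $u\mapsto q(u+\nu)$ is nondecreasing and preserves $[-p,p]$. This proves 1).

For 2), observe that
$$q(u+\nu)-q(w+\nu)=\lfloor u-w+\{w+\nu+1/2\}\rfloor.$$
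For any $w$, the fractional part on the right is uniform on $[0,1)$.

For 3), take absolute values and conditional expectations in (1), and sum over $n$ using the symmetry of the graph. Symmetry also gives
$$m(t+1)-m(t)=\frac{\alpha(t)}N\sum_n\sum_{l\in\Omega_n(t)}\big(M_{nl}(t)-Z_l(t)\big),$$
from which the other claims follow. ∎

By item 1), quantizers with levels $-p,\dots,p$ a.s. never saturate on data in $B$ if $p\ge b$. In that case our results on subsets of $B$ also hold for the finite-range algorithm QCF of [1].

## III. Consensus Map: Finitely Many Values

### A. QC Algorithm: Counting Transcripts

Define
$$
\Pi_n(t)=\prod_{t_0\le r<t}(1-\alpha(r)d_n(r)),\qquad \Lambda_n(t)=\sum_{t_0\le r<t}d_n(r)\Pi_n(r).
$$
Since $\sum\alpha(r)^2<\infty$, the quantity $\log\Pi_n(t)+\bar d_n\sum_{r<t}\alpha(r)$ converges a.s. Hence $\Pi_n(t)\to0$, and $\Lambda_n(\infty)<\infty$ if $\tau<1$ or $a\bar d_n>1$. For $\tau=1$ put
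$$\gamma_n=1-a\bar d_n.$$
Then a.s.
$$
t^{1-\gamma_n}\Pi_n(t)\ \text{has a limit in }(0,\infty),\qquad \Lambda_n(t)\le C_{\mathcal G}\,t^{\gamma_n^+}\log(t+1).\tag{3}
$$

The *transcript* of a run is the list of its messages on active links. Two data vectors lie in the same *$t$-cell* if their transcripts agree before time $t$. On a $t$-cell,
$$
(X_t(x))_n=\Pi_n(t)\,x_n+\text{constant}.\tag{4}
$$
The nonempty intersections of a box $Q$ with the $t$-cells are its *pieces* at time $t$. Let $K_t(Q)$ be their number.

**Lemma 2 (Transcript count).** Let $Q$ be a fixed box with side lengths $\ell_n$. Its pieces are boxes, and
$$
\mathbb E[K_t(Q)\mid\mathcal G]=\prod_{n=1}^N(1+\ell_n\Lambda_n(t)).\tag{5}
$$

*Proof.* Suppose that a piece at time $r$ is a box $\prod I_n$, and condition on $\mathcal F_r\vee\mathcal G$. By (4), each message that sensor $n$ sends at time $r$ is a nondecreasing step function of $x_n$ alone. Its jump points form a uniformly shifted lattice of spacing $1/\Pi_n(r)$.

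Let $J_n$ count these points in $I_n$, over all messages of sensor $n$. The points are a.s. distinct and interior. The $J_n$ are independent, with means $d_n(r)\Pi_n(r)|I_n|$. So the piece splits into a grid of boxes $\prod I_n'$. For any $\lambda_1,\dots,\lambda_N\ge0$,
$$
\sum_{\text{new pieces}}\ \prod_n(1+\lambda_n|I'_n|)=\prod_n(1+J_n+\lambda_n|I_n|).
$$
The right side has conditional mean $\prod_n\big(1+(\lambda_n+d_n(r)\Pi_n(r))|I_n|\big)$. Iterate backward from time $t$, starting with all $\lambda_n=0$. ∎

### B. QC Algorithm: Uniform Convergence

Let $P$ be a piece at time $t$, and let $y_P^-\le y_P^+$ be the extreme corners of the closure of the box $X_t(P)$. Restart (1) at time $t$ from these two points. They are $\mathcal F_t$-measurable, so by [1, Theorem 3] the two runs converge a.s., say to $\theta_P^-\mathbf 1$ and $\theta_P^+\mathbf 1$. By monotonicity, they enclose every run with data in $P$.

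**Theorem 3 (Consensus for all data).** A.s. there is an order-preserving Borel map $\theta:\mathbb R^N\to\mathbb R$ such that $X_t(x)\to\theta(x)\mathbf 1$ uniformly on bounded sets.

*Proof.* It suffices to treat a fixed cube $B$. Lemma 1 and the Azuma–Hoeffding inequality give
$$
\mathbb P\big[\,|\theta_P^\pm-\operatorname{avg}y_P^\pm|>\epsilon\mid\mathcal F_t\big]\le2\exp(-c\epsilon^2t^{2\tau-1}).
$$
By (5), $\mathbb EK_t(B)\le Ct^N$. By (4), $\|y_P^+-y_P^-\|_\infty\le2b\max_n\Pi_n(t)\to0$. A union bound shows that $O_t=\max_P(\theta_P^+-\theta_P^-)$ tends to zero in probability. For every $t$, the enclosing runs give
$$
\limsup_{r,r'\to\infty}\ \sup_{x\in B}\ \max_{n,l}\big|(X_r(x))_n-(X_{r'}(x))_l\big|\le O_t.
$$
The left side therefore vanishes a.s. Monotonicity and measurability pass to the limit. ∎

### C. QC Algorithm: The Finiteness Threshold

**Theorem 4 (Finite or uncountable range).**

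1. Suppose that $\tau<1$, or that $a\bar d_n>1$ for all $n$. Then a.s. the data in $B$ produce only finitely many infinite transcripts, and
$$
\mathbb E[\#\theta(B)\mid\mathcal G]\le\prod_n(1+2b\Lambda_n(\infty))<\infty.
$$
2. Otherwise, a.s. $\theta(x)<\theta(y)$ whenever $x_n<y_n$ for all $n$. In particular, $\theta(B)$ is uncountable.

*Proof.* For 1), let $t\to\infty$ in (5). By (4), data with the same infinite transcript have the same limit.

For 2), monotonicity reduces the claim to a fixed pair of rational vectors. The QC process $Z(t)=X_t(y)-X_t(x)$ is nonnegative, and
$$
Z_n(t)\ge\Pi_n(t)(y_n-x_n).\tag{6}
$$
Choose $n$ with $\gamma_n\ge0$. By (3), $\sum_t\min\{1,Z_n(t)\}=\infty$. By the conditional Borel–Cantelli lemma, sensor $n$ sends infinitely many nonzero messages in the process $Z$. Hence $t\,m(t)\ge a/N$ infinitely often.

Lemma 1 gives $\operatorname{Var}[m(\infty)\mid\mathcal F_t]\le Cm(t)/t$. By Cauchy–Schwarz,
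$$
\mathbb P[m(\infty)>0\mid\mathcal F_t]\ge\frac{t\,m(t)}{t\,m(t)+C}.
$$
The left side converges a.s. to the indicator of $\{m(\infty)>0\}$. That indicator must therefore equal $1$. ∎

For a static graph with $\tau=1$ and all $ad_n>1$, the count has a closed form. Summing the identity $(t-1)\Pi_n(t)-t\Pi_n(t+1)=(ad_n-1)\Pi_n(t)$ shows that the expected number of infinite transcripts is exactly
$$
\prod_{n=1}^N\Big(1+\frac{2b\,d_n(t_0-1)}{ad_n-1}\Big).
$$

## IV. Consensus Map: Dimension of the Range

In this section and in the appendices, $\tau=1$. Subsection A gives the upper bound, and Subsection B prepares the lower bound. Subsection C proves the main theorem, and Subsection D interprets it.

### A. Covering Bound

By (3) and (5), the messages sent before time $t$ resolve the reading of sensor $n$ to within roughly $t^{-\gamma_n^+}$. This suggests the following way to measure sets of data.

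**Definition 5.** A *$t$-box* is a box with side lengths $t^{-\gamma_1^+},\dots,t^{-\gamma_N^+}$. For $E\subset\mathbb R^N$, let $\dim_\gamma E$ be the infimum of the $s>0$ for which $E$ has countable covers by $t_j$-boxes with $\sum_jt_j^{-s}$ arbitrarily small.

**Lemma 6.** For a fixed compact set $E$, a.s. $\dim\theta(E)\le\min\{1,\dim_\gamma E\}$.

*Proof.* Let $Q$ be a $t$-box. By (3) and (5), $\mathbb E[K_t(Q)\mid\mathcal G]\le C_{\mathcal G}\log^N(t+1)$. For each piece $P$ we have $\theta(P)\subset[\theta_P^-,\theta_P^+]$. By Lemma 1, (3) and (4),
$$
\mathbb E[\theta_P^+-\theta_P^-\mid\mathcal F_t\vee\mathcal G]=\operatorname{avg}(y_P^+-y_P^-)\le C_{\mathcal G}/t.
$$
For $0<s\le1$, Jensen's inequality yields
$$
\mathbb E\Big[\sum_P(\theta_P^+-\theta_P^-)^s\,\Big|\,\mathcal G\Big]\le C_{\mathcal G}\,t^{-s}\log^N(t+1).
$$
If $s>\dim_\gamma E$, the sum of these bounds tends to zero along a sequence of covers of $E$. By Fatou's lemma, $\theta(E)$ then has zero $s$-dimensional Hausdorff measure a.s. ∎

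### B. Probability Bounds on the Difference of Two Runs

We treat separately two runs that are within about $1/t$ of each other at time $t$, and two runs that are farther apart. The first situation is controlled by a volume estimate. Up to a constant, QC compresses volume no more than its self-weights do.

**Lemma 7 (Volume estimate).** For each positive integer $p$ there is a constant $C$ such that, for every $t$ and every Borel set $S$,
$$
\int_{[-p,p]^N}\mathbb P[X_t(z)\in S\mid\mathcal G]\,dz\le\frac{C|S|}{\prod_n\Pi_n(t)}.
$$

*Proof.* See Appendix A. ∎

In the second situation, the remaining change in the difference of the averages is nearly Gaussian. Fix $0<\eta<1$. Let $\varphi_W$ be the centered normal density of variance $W$, and let $\Phi(r,t)=\prod_{t\le j<r}(I-\alpha(j)\bar L)$. Define
$$
V_t(z)=t^{\eta/2-2}+\sum_{r\ge t}\alpha(r)^2\,U(\Phi(r,t)z),\qquad g_t^\epsilon(z)=\varphi_{V_t(z)+\epsilon^2}(\operatorname{avg}z).
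$$
The sum is the variance that accumulates along the mean trajectory. Thus $g_t^\epsilon$ predicts the density at zero of the limit, smoothed at scale $\epsilon$.

**Lemma 8 (Gaussian estimate).** Let $Z$ be a QC process. Let $t$ be sufficiently large, and suppose that $\|z\|_\infty\le1/2$ and $\|z\|_1\ge t^{\eta-1}$. Put $\sigma^2=\|z\|_1/t$. Then $V_t(z)\le C\sigma^2$, and for every $\epsilon>0$,
$$
\mathbb E[g_{2t}^\epsilon(Z(2t))\mid Z(t)=z]\le g_t^\epsilon(z)+\frac{Ct^{-\eta/4}}{|\operatorname{avg}z|+\sigma+\epsilon}.
$$
Neither $C$ nor the required size of $t$ depends on $z$ or $\epsilon$.

*Proof.* See Appendix B. ∎

Lemma 8 reduces the lower bound to an estimate on pairs of runs that remain very close. A *dyadic* time is a power of two.

**Lemma 9 (Lower bound criterion).** Let $\mu$ be a Borel probability measure on a compact set $E$, and let $\kappa>0$. Suppose that for each small $\eta>0$ there are random sets $E_t\subset E$, jointly measurable with respect to $\mathcal F_t$ and the Borel sets, such that:

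1. a.s., $\mu$-almost every $y$ lies in $E_t$ for all large dyadic $t$;
2. for dyadic $t$,
$$
\mathbb E\,(\mu\otimes\mu)\{(x,y):y\in E_t,\ \|X_t(x)-X_t(y)\|_1<t^{\eta-1}\}\le C_\eta\,t^{3N\eta-\kappa}.\tag{7}
$$

Then a.s. $\dim\theta(E)\ge\min\{1,\kappa\}$. If $\kappa>1$, then a.s. $|\theta(E)|>0$.

*Proof.* See Appendix C. ∎

### C. QC Algorithm: The Dimension Theorem

Recall that $\gamma_n=1-a\bar d_n<1$, so that $\sum_n\gamma_n=N-a\operatorname{tr}\bar L$.

**Theorem 10 (Dimension of the attainable values).** Assume (2) with $\tau=1$. Each of the following holds a.s.

1. *Cubes.* We have
$$
\min\Big\{1,\max\Big\{\max_n\gamma_n^+,\ \sum_n\gamma_n\Big\}\Big\}\le\dim\theta(B)\le\min\Big\{1,\sum_n\gamma_n^+\Big\},
$$
and $|\theta(B)|>0$ if $\sum_n\gamma_n>1$. In particular, if $a\bar d_n\le1$ for all $n$, then
$$
\dim\theta(B)=\min\{1,\ N-a\operatorname{tr}\bar L\}.
$$
2. *Monotone segments.* If $E$ is a fixed nondegenerate segment with direction $u\ge0$, then
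$$\dim\theta(E)=\max\{\gamma_n^+:u_n>0\}.$$
3. *Compact sets.* If $a\bar d_n<1$ for all $n$ and $E$ is a fixed compact set, then
$$\dim\theta(E)=\min\{1,\dim_\gamma E\},$$
and $|\theta(E)|>0$ if $\dim_\gamma E>1$.

*Proof.* The cube is covered by $Ct^{\sum\gamma_n^+}$ $t$-boxes, and the segment by $Ct^{\max\{\gamma_n^+:u_n>0\}}$ of them. All the upper bounds therefore follow from Lemma 6.

For the lower bounds we verify the hypotheses of Lemma 9. In each case there is nothing to prove unless the exponent $\kappa$ below is positive. Let
$$
\Gamma_t=\{t^{-\eta}\le t^{1-\gamma_n}\Pi_n(t)\le t^\eta\text{ for all }n\}.
$$
By (3), a.s. $\Gamma_t$ holds for all large $t$. Fix a cube $B'$ that contains the data set with a margin of $1$. For $x\in B'$, let
$$
S_t(x)=\{y\in B':\|X_t(y)-X_t(x)\|_1<(N+1)t^{\eta-1}\}.
$$
Item 2) of Lemma 1 and Lemma 7 give
$$
\mathbb E\big[\mathbb I_{\Gamma_t}\,|S_t(x)|\big]\le Ct^{2N\eta-\sum_n\gamma_n}.\tag{8}
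$$

*Segments.* Choose $n$ with $u_n>0$, and put $\kappa=\gamma_n$. Let $\mu$ be uniform on $E$. Let $E_t=E$ on $\Gamma_t$, and let $E_t$ be empty otherwise. By (6), a pair counted in (7) satisfies $|x_n-y_n|\le t^{2\eta-\gamma_n}$. Hence (7) holds.

*Cubes.* Let $\mu$ be uniform on $E=B$, and define $E_t$ in the same way. Then (8) gives (7) with $\kappa=\sum_n\gamma_n$. The bound $\max_n\gamma_n^+$ follows from the case of segments.

*Compact sets.* Let $0<\kappa<\dim_\gamma E$, and put $\gamma_*=\min_n\gamma_n>0$. In the metric $\max_n|x_n-y_n|^{\gamma_*/\gamma_n}$, a $t$-box has diameter $t^{-\gamma_*}$, and $E$ has Hausdorff dimension $\dim_\gamma E/\gamma_*$.

Frostman's lemma [12, Theorem 8.17] states that a compact metric space of positive $s$-dimensional Hausdorff measure carries a probability measure with $\mu(A)\le C(\operatorname{diam}A)^s$ for all Borel $A$. We thus obtain a measure $\mu$ on $E$ that gives each $t$-box mass at most $Ct^{-\kappa}$.

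Put $Q_t(y)=y+\prod_n[0,t^{-\gamma_n-\eta}]$. On $\Gamma_t$, let $E_t$ consist of the $y\in E$ for which $Q_t(y)$ lies in a single $t$-cell. Off $\Gamma_t$, let $E_t$ be empty. By (3) and (5),
$$\mathbb P[K_t(Q_t(y))>1\mid\mathcal G]\le C_{\mathcal G}\,t^{-\eta}\log(t+1).$$
This is summable over dyadic $t$, so the Borel–Cantelli lemma and Fubini's theorem give hypothesis 1).

Fix $x$, and let $A$ be the set of $y\in E_t$ with $\|X_t(x)-X_t(y)\|_1<t^{\eta-1}$. For $y\in A$, (4) shows that $X_t$ varies by at most $N/t$ in $\ell^1$ over $Q_t(y)$. Hence $Q_t(y)\subset S_t(x)$. Fubini's theorem gives
$$
t^{-\sum_n\gamma_n-N\eta}\,\mu(A)\le\mathbb I_{\Gamma_t}\int_{S_t(x)}\mu\{y:y'\in Q_t(y)\}\,dy'\le Ct^{-\kappa}\,\mathbb I_{\Gamma_t}|S_t(x)|.
$$
Now (8) yields (7). Let $\kappa$ increase to $\dim_\gamma E$ along a sequence. ∎

### D. QC Algorithm: Tradeoffs and Examples

The mean error of QC is of order at most $t^{-a\lambda_2(\bar L)}$; see [1]. A fast rate forces a thin set of outputs.

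**Proposition 11 (Rate versus attainable values).** Assume (2) with $\tau=1$. If $a\lambda_2(\bar L)>1$, then a.s. $\dim\theta(B)<1$. If $a\lambda_2(\bar L)>N/(N-1)$, then a.s. $\theta(B)$ is finite.

*Proof.* Let $J=\{n:\gamma_n>0\}$ have $k$ elements. If $k\le1$, then $\sum\gamma_n^+<1$. If $k\ge2$, the zero-sum vectors supported on $J$ form a space of dimension $k-1$. The trace of the compression of $\bar L$ to this space is at least $(k-1)\lambda_2(\bar L)$ and at most $\sum_{n\in J}\bar d_n$. Thus
$$\sum_n\gamma_n^+\le k-(k-1)a\lambda_2(\bar L)<1,$$
and Theorem 10 applies.

Testing $\bar L$ on a coordinate vector gives Fiedler's inequality $\bar d_n\ge(1-1/N)\lambda_2(\bar L)$. The second claim now follows from Theorem 4. ∎

When all mean degrees equal $\bar d$, Theorems 4 and 10 give the dimension for every $a$ permitted by (2):

| Gain | Attainable set $\theta(B)$ |
|---|---|
| $a\bar d>1$ | finite |
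| $a\bar d=1$ | uncountable, of dimension $0$ |
| $1-1/N\le a\bar d<1$ | of dimension $N(1-a\bar d)$ |
| $a\bar d<1-1/N$ | of positive length |

The numerical study of [1] uses a 6-regular graph on 230 sensors, with $a=0.01$ in one instance. There every $\gamma_n$ equals $0.94$. Sweeping one reading over an interval produces outputs that form a set of dimension $0.94$, and hence of zero length. So does adding a common variable offset to all 230 readings. Sweeping two readings independently produces a set of positive length, because a coordinate rectangle has $\dim_\gamma=1.88$.

## V. Conclusion

For gains satisfying (2), almost every realization of QC defines a consensus map on all data. We determined exactly when its range on a cube is finite. For gains $a/t$ with all $a\bar d_n\le1$, the dimension of the range depends on the network only through $N$ and the mean number of links.

Two questions remain open. When the numbers $a\bar d_n$ lie on both sides of $1$, the bounds of Theorem 10 agree if at most one $\gamma_n$ is positive or if $\sum\gamma_n\ge1$, but we do not know the dimension otherwise. We also have not decided whether the range has positive length when $N-a\operatorname{tr}\bar L=1$.

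## Appendix A: Proof of Lemma 7

Fix one time step and its graph, and drop the time argument. Let $z^+$ be the state that follows $z$. We prove that
$$
\int_{[-p,p]^N}\mathbb P[z^+\in S]\,dz\le\frac{(1+C\alpha^2)\,|S|}{\prod_n(1-\alpha d_n)}.\tag{9}
$$
This bounds the factor by which one step can increase the supremum of a density on the invariant cube $[-p,p]^N$. Since $\sum\alpha(t)^2<\infty$, iteration gives the lemma.

We may assume $S\subset[-p,p]^N$. Let $k=(k_{nl})$ range over arrays indexed by the active ordered links, with entries in $\mathcal K=\{-p-1,\dots,p+1\}$. If the messages are $k$ and the new state is $w$, the old state is
$$
z_l(w,k)=\frac{w_l-\alpha\sum_{j\in\Omega_l}k_{lj}}{1-\alpha d_l}.
$$
Change variables separately for each $k$. The left side of (9) is then at most $\prod_n(1-\alpha d_n)^{-1}\int_SJ(w)\,dw$, where
$$
J(w)=\sum_k\prod_{(n,l)}h(k_{nl}-z_l(w,k)).
$$
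Write each factor as $h(k_{nl}-w_l)+e_{nl}(k)$. We have $|z_l(w,k)-w_l|\le C\alpha$, and $h$ is 1-Lipschitz, so $|e_{nl}|\le C\alpha$.

Suppose first that $C\alpha\le1$. We use the identity $\sum_{j\in\mathcal K}h(j-u)=1$ for $|u|\le p+1$. The value $z_l(w,k)$ depends only on the messages that sensor $l$ *receives*, so it does not depend on the message $k_{nl}$ that $l$ sends. Therefore
$$\sum_{k_{nl}\in\mathcal K}e_{nl}(k)=0$$
for any values of the other entries of $k$.

Now expand the product in $J$. The term with no error factor sums to $1$. Each term with exactly one error factor sums to $0$. The remaining terms total $O(\alpha^2)$. Thus $J\le1+C\alpha^2$.

At the finitely many earlier steps, $J$ is bounded by the number of arrays $k$, and (9) holds after enlarging $C$. ∎

## Appendix B: Proof of Lemma 8

All expectations are conditional on $Z(t)=z$. Put
$$
R=t\|z\|_1=t^2\sigma^2\ge t^\eta,\qquad w^2=\sigma^2+\epsilon^2,\qquad m=\operatorname{avg}z,\qquad m'=\operatorname{avg}Z(2t),
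$$
and let $\bar z(r)=\Phi(r,t)z$.

**Variance estimates.** The matrices $I-\alpha(r)\bar L$ are doubly stochastic, so they are contractions in $\ell^1$, $\ell^2$ and $\ell^\infty$. Each step multiplies the $\ell^1$ norm by at least $1-2\alpha(r)d_{\max}$. For large $t$, this gives $\|\bar z(r)\|_1\ge c\|z\|_1$ on $t\le r\le4t$. The properties of $v$ now yield
$$
c\sigma^2\le\sum_{2t\le r<4t}\alpha(r)^2U(\bar z(r))\le\sum_{r\ge t}\alpha(r)^2U(\bar z(r))\le C\sigma^2.\tag{10}
$$
Also $t^{\eta/2-2}\le t^{-\eta/2}\sigma^2$. Hence $V_t(z)\le C\sigma^2$.

The deviation $e(r)=Z(r)-\bar z(r)$ satisfies $e(r+1)=(I-\alpha(r)\bar L)e(r)+\alpha(r)\zeta(r)$, where
$$\zeta_n(r)=-\big((L(r)-\bar L)Z(r)\big)_n+\sum_{l\in\Omega_n(r)}(M_{nl}(r)-Z_l(r))$$
is a martingale difference. By Lemma 1, $\|Z(r)\|_\infty\le1$, and so $\mathbb E\|\zeta(r)\|_2^2\le C\,\mathbb E\|Z(r)\|_1\le C\|z\|_1$. Consequently
$$
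\mathbb E\|e(r)\|_2^2\le C\sigma^2\qquad(r\ge t).\tag{11}
$$

Define
$$
W=V_{2t}(\bar z(2t))+\epsilon^2,\qquad W'=V_{2t}(Z(2t))+\epsilon^2,\qquad\Sigma=\sum_{t\le r<2t}\alpha(r)^2U(\bar z(r)).
$$
The quantity to be bounded is $\mathbb E\varphi_{W'}(m')$. The function $V_{2t}$ is $(C/t)$-Lipschitz. So (10), (11) and the definition of $V_t$ give
$$
cw^2\le W\le Cw^2,\qquad\mathbb E(W'-W)^2\le C\sigma^4/R,\qquad0\le V_t(z)+\epsilon^2-W-\Sigma\le t^{-\eta/2}\sigma^2.\tag{12}
$$

**Small variance.** Let $A=\{W'<W/2\}$. By (12), $\mathbb P[A]\le C/R$. We always have $W'\ge(2t)^{\eta/2-2}+\epsilon^2$. Since $|m|\le\|z\|_1$ and $\sigma\le\|z\|_1$,
$$
\mathbb E[\varphi_{W'}(m');A]\le\frac{C}{R\,(t^{\eta/4-1}+\epsilon)}\le\frac{Ct^{-\eta/4}}{\|z\|_1+\epsilon}\le\frac{Ct^{-\eta/4}}{|m|+w}.\tag{13}
$$
It remains to bound $D=\mathbb E[\varphi_{W'}(m');A^c]-g_t^\epsilon(z)$. We do so in two ways.

**Central bound.** Let $\delta_r$ be the increment of $\operatorname{avg}Z$ at time $r$. Put $u_r=\alpha(r)^2U(Z(r))$ and $\bar u_r=\alpha(r)^2U(\bar z(r))$. For $r\ge t$ we have $|\delta_r|\le C/t$ and $\bar u_r\le C/t^2$. Taylor's formula and the inequality $|e^{-y}-1+y|\le y^{3/2}$, $y\ge0$, give
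$$
\big|\mathbb E[e^{i\xi\delta_r}\mid\mathcal F_r]-e^{-\xi^2\bar u_r/2}\big|\le\xi^2|u_r-\bar u_r|+C|\xi|^3(u_r+\bar u_r)/t.
$$
Over $t\le r<2t$, we have $\sum\mathbb E|u_r-\bar u_r|\le C\sigma/t$ by (11), and $\sum\mathbb E(u_r+\bar u_r)\le C\sigma^2$ by Lemma 1 and (10). Telescoping gives
$$
\big|\mathbb Ee^{i\xi m'}-e^{i\xi m-\xi^2\Sigma/2}\big|\le CR^{-1/2}\big(|\xi\sigma|^2+|\xi\sigma|^3\big).
$$
Multiply by $e^{-\xi^2W/2}$ and integrate over $\xi$. Fourier inversion yields
$$|\mathbb E\varphi_W(m')-\varphi_{W+\Sigma}(m)|\le CR^{-1/2}/w.$$

Next, $|\partial_W\varphi_W(y)|\le CW^{-3/2}$ uniformly in $y$. By (12), replacing $W'$ by $W$ on $A^c$ costs at most $CR^{-1/2}/w$ in expectation. Replacing $W+\Sigma$ by $V_t(z)+\epsilon^2$ costs at most $Ct^{-\eta/2}/w$. Thus
$$
D\le Ct^{-\eta/2}/w.\tag{14}
$$

**Tail bound.** Suppose $m\ne0$. On $A^c$ we have $\varphi_{W'}\le C/w$, and always $\varphi_{W'}(y)\le\sqrt{W'}/y^2$. Chebyshev's inequality, (11) and (12) give
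$$
D\le\frac Cw\,\mathbb P\big[|m'-m|\ge|m|/2\big]+\frac{4\,\mathbb E\sqrt{W'}}{m^2}\le\frac{Cw}{m^2}.\tag{15}
$$

If $|m|\le w$, use (14). Otherwise use the geometric mean of the bounds (14) and (15). In both cases $D\le Ct^{-\eta/4}/(|m|+w)$. Adding (13) proves the lemma. ∎

## Appendix C: Proof of Lemma 9

Fix $0<s\le1$ with $s<\kappa$, and choose $\eta$ so small that $s+3N\eta<\kappa$. Fix a dyadic $T$ large enough for Lemma 8. For a pair $(x,y)$, write $Z(t)=X_t(x)-X_t(y)$.

For dyadic $t\ge T$, let $\mathcal P_t$ be the set of pairs such that $y\in E_r$ and $\|Z(r)\|_\infty\le1/2$ for all dyadic $r\in[T,t]$. These sets are adapted and decrease with $t$. Define
$$
H_t=\sup_{\epsilon>0}\ \epsilon^{1-s}\,\mathbb E\iint_{\mathcal P_t}g_t^\epsilon(Z(t))\,d\mu(x)\,d\mu(y).
$$
Since $V_t\ge t^{-2}$, we have
$$
g_t^\epsilon\le\min\{t,1/\epsilon\}\le t^s\epsilon^{s-1}.\tag{16}
$$
In particular, $H_T<\infty$.

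**A recursion.** To bound $H_{2t}$, enlarge $\mathcal P_{2t}$ to $\mathcal P_t$ and condition on $\mathcal F_t$. By (7) and (16), the pairs with $\|Z(t)\|_1<t^{\eta-1}$ contribute at most $Ct^{s+3N\eta-\kappa}$.

For each other pair, apply Lemma 8 with $z=Z(t)$. Let $\delta\in2^{\mathbb Z}$ satisfy $\delta/2<|\operatorname{avg}z|+\sigma+\epsilon\le\delta$. Then $V_t(z)\le C\delta^2$ and $|\operatorname{avg}z|\le\delta$, so
$$
\frac1{|\operatorname{avg}z|+\sigma+\epsilon}\le Cg_t^\delta(z).
$$
Since $\sigma\ge1/t$, the number $\delta$ lies between $\max\{\epsilon,1/t\}$ and $C\max\{\epsilon,1\}$. It therefore belongs to a deterministic set of at most $C\log t$ values. For each of these values, the expected integral of $g_t^\delta$ over $\mathcal P_t$ is at most $H_t\delta^{s-1}\le H_t\epsilon^{s-1}$. It follows that
$$
H_{2t}\le(1+Ct^{-\eta/4}\log t)\,H_t+Ct^{s+3N\eta-\kappa}.
$$
Both error sequences are summable over dyadic $t$, so $\sup_tH_t<\infty$.

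**Passage to the limit.** As $t\to\infty$, $V_t\to0$ uniformly. Hence $g_t^\epsilon(Z(t))\to\varphi_{\epsilon^2}(\theta(x)-\theta(y))$. Fatou's lemma gives
$$
\mathbb E\,(\mu\otimes\mu)\Big\{(x,y)\in\bigcap_t\mathcal P_t:\ |\theta(x)-\theta(y)|\le\epsilon\Big\}\le C_T\,\epsilon^s.\tag{17}
$$

Let $F_T$ be the set of $y$ such that $y\in E_r$ and $\|X_r(y)-\theta(y)\mathbf 1\|_\infty\le1/8$ for all dyadic $r\ge T$. By hypothesis 1) and Theorem 3, $\mu(F_T)\to1$ a.s. as $T\to\infty$. Every pair in $F_T\times F_T$ with $|\theta(x)-\theta(y)|\le1/4$ lies in $\bigcap_t\mathcal P_t$.

Let $\pi_T$ be the image under $\theta$ of the restriction of $\mu$ to $F_T$. It is carried by $\theta(E)$, which is analytic and hence universally measurable. By (17),
$$
\mathbb E\int\pi_T([u-\epsilon,u+\epsilon])\,d\pi_T(u)\le C_T\,\epsilon^s\qquad(0<\epsilon\le1/4).\tag{18}
$$

**Dimension.** Summing (18) over dyadic scales shows that, for each $0<s'<s$, the energy $\iint|u-u'|^{-s'}d\pi_T(u)\,d\pi_T(u')$ is a.s. finite. A set carrying a nonzero measure of finite $s'$-energy has dimension at least $s'$ [12, Chapter 8]. A.s. $\pi_T\ne0$ for some dyadic $T$. Hence $\dim\theta(E)\ge s$, and we let $s$ tend to $\min\{1,\kappa\}$.

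**Positive length.** If $\kappa>1$, take $s=1$. Then (18) and Fatou's lemma show that a.s.
$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-1}\pi_T([u-\epsilon,u+\epsilon])<\infty\quad\text{for }\pi_T\text{-almost every }u.$$
A finite Borel measure on $\mathbb R$ with this property is absolutely continuous [12, Theorem 2.12]. Choosing $T$ with $\pi_T\ne0$ gives $|\theta(E)|>0$. ∎
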